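# Unsupervised Speech Recognition by Weight Sharing Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent systems for unsupervised speech recognition (UASR) train one masked language model on unpaired speech units and text, then read speech through the text output layer. This works although the masked prediction loss never compares the two modalities. The existing guarantee concerns global minimizers and assumes an entropy constraint, a token-by-token encoder and a rank condition on the language. We give a guarantee for training itself, with none of these assumptions. The shared network may have any architecture and depth. All its weights follow noisy gradient descent with weight decay, while two orthonormal pre-nets move slowly. Started in orthogonal subspaces, the modalities approach each other monotonically along the true correspondence. With an expressive network, the limit is the true correspondence averaged over the symmetries of the language. Weight sharing therefore deciphers every language that can be deciphered at all. The result is stable under small clustering and segmentation noise. On a family of random languages, it takes polynomial time and data even under severe domain mismatch.

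## 1 Introduction

UASR aims to build a recognizer from speech and text that were never paired. Early systems optimize an explicit distance between predicted and real text. JSTTI (Ni et al., 2025) and SylCipher (Wang et al., 2026) show that a simpler scheme already gives a working recognizer. Each modality receives its own token embeddings, and one shared encoder learns to fill in masked tokens of both.

Why should this align anything? A large encoder can hold two unrelated copies of the language model, one per modality, and predict masked tokens perfectly. Wang et al. (2026) exclude such solutions by bounding the entropy of the shared representation. Their theorem leaves three gaps. The entropy bound itself forces the two latent distributions to agree, and is not imposed in training. The theorem concerns global minimizers with encoders that act on each token separately. It also needs the positional unigram matrix to have full column rank, so sentences must be at least as long as the inventory is large. Their English system has at most 100 positions and 2048 syllables.

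We show that sharing by itself produces a force toward the correct alignment. Given the shared weights, the speech and text embedding tables are two independent draws from one distribution, up to the unknown relabeling. Their cross-correlation is therefore positive semidefinite in the correct labeling. Slowly trained orthonormal pre-nets preserve this positivity and amplify it to exact alignment.

Our contributions are the following.

1. **Any network, any language.** The averaged training dynamics decrease every principal angle between the modalities. They converge to the true correspondence composed with an explicit projection (Theorem 1).
2. **An exact criterion.** For expressive networks, this projection is the average over the symmetries of the language. Training recovers the correspondence if and only if unpaired data determine it (Theorem 2). The recognition error is then bounded by the excess loss of a text-only model (Corollary 3).
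3. **Stability.** The conclusion holds for the stochastic training process, with random initialization, finite corpora and small unit noise (Theorem 4).
4. **Efficiency under mismatch.** For random bigram languages with uniform unigram statistics, polynomial time and data suffice. The two domains need share only an arbitrarily small constant fraction of their collocations (Theorem 5).

**Paper organization.** Section 2 discusses earlier work. Sections 3 and 4 define the problem and the training procedure, and Section 5 states the results. All proofs are in the appendices.

## 2 Related work

**Theory of UASR.** Wang et al. (2023) analyze adversarial distribution matching. Yang et al. (2026) bound recognition error by a sequence-level matching loss under a rank condition. Both study objectives that compare speech with text explicitly. The closest result to ours is the theorem of Wang et al. (2026) described above.

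**Emergent alignment.** Shared encoders can align languages with disjoint vocabularies (Conneau et al., 2020; K et al., 2020), and limited capacity helps (Dufter and Schütze, 2020). They can also keep two copies of one language apart (Howe and Wingate, 2026; Gaber et al., 2026). Saxe et al. (2022) analyze shared pathways in gated linear networks from decoupled initial conditions. Ziyin and Chuang (2025) show that entropic effects of training align deep linear networks up to rotation. Balestriero and LeCun (2026) and Mashiah et al. (2026) study the agreement of representations learned with unimodal objectives, and Syrota et al. (2026) identify maps between representations by explicit matching. We know of no earlier proof that training a general nonlinear shared network recovers the token correspondence.

**Borrowed ideas.** Our positivity lemma is a Gaussian form of reflection positivity (Fröhlich et al., 1978). The averaged dynamics maximize a marginal likelihood (MacKay, 1992) over a covariance between tasks (cf. Bonilla et al., 2008). Langevin sampling has been used for such maximization by De Bortoli et al. (2021). Our matrix equation resembles the synchronization model of Lohe (2009). Theorem 2 is inspired by the separation of structures through homomorphism counts (Lovász, 1967), and Lemma C.1 uses the blocking method of Khasminskii (1968).

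## 3 Syllable-level decipherment

There are $K\ge2$ syllables and $K$ speech units. A *language* is any distribution $p$ on padded sentences $(y_1,\dots,y_L)\in[K]^L$ in which every token occurs with positive probability. An unknown bijection $\pi$, the *key*, sends units to syllables. Its matrix is $\Pi_{xy}=\mathbb 1[y=\pi(x)]$.

The learner has a speech distribution $p_X$ and a text distribution $p_Y$. They are *matched* if $p_Y=p$ and applying $\pi$ to each token carries $p_X$ to $p$. This includes a finite paired corpus whose pairing has been removed.

Let $\mathrm{Aut}(p)$ be the group of permutations of $[K]$ that preserve $p$. If $\sigma\in\mathrm{Aut}(p)$, the keys $\pi$ and $\sigma\pi$ produce the same data. Hence the key is determined by the data exactly when $\mathrm{Aut}(p)$ is trivial, and we then call $p$ *decipherable*. Let $\mathcal O\subseteq\mathbb R^K$ be the space of vectors that are constant on the orbits of $\mathrm{Aut}(p)$.

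We write $P_V$ for the orthogonal projection onto $V$ and $\|\cdot\|$ for the Euclidean or Frobenius norm. A *contraction* is a matrix of operator norm at most one.

## 4 UASR via a shared masked language model

### 4.1 Training

**Network and loss.** A position $i$ and a mask $M\subseteq[L]$ are drawn from a law $\mu$, independently of the sentence. The task is to predict $y_i$. The cases $i\in M$ and $i\notin M$ are the masked and reconstruction terms of SylCipher's weighted loss. We assume $\mu_0:=\min_i\mu(i,\emptyset)>0$.

Given a table $Z\in\mathbb R^{n\times K}$ with columns $Z_y$, a network with weights $\omega$ assigns candidate $y$ the logit
$$h_\omega\big(i,M,(Z_{y_l})_{l\notin M},Z_y\big).$$
Let $\ell_p(Z,\omega)$ be its expected softmax cross-entropy. Input and output embeddings can occupy different rows of $Z$.

Our only standing assumption on the network is that $h$ and its derivatives up to order three in $(Z,\omega)$ are bounded. Any smooth architecture, including a deep transformer, satisfies this once its weights and embeddings are clipped by $x\mapsto R\tanh(x/R)$.

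**Pre-nets.** Each modality has a private matrix with orthonormal columns, $E_X,E_Y\in\mathbb R^{d\times K}$, where $d\ge2K$. A shared linear layer $\Gamma\in\mathbb R^{n\times d}$ produces the tables. With $\theta=(\Gamma,\omega)$, the objective is
$$U(\theta,E)=\ell_{p_X}(\Gamma E_X,\omega)+\ell_{p_Y}(\Gamma E_Y,\omega).$$
We track the *overlap* $C=E_X^\top E_Y$. Perfect alignment means $C=\Pi$, or equivalently $E_X\Pi=E_Y$. At $C=0$ the two tables are independent free parameters, so this parametrization restricts no capacity.

**Dynamics.** The shared weights start from the standard Gaussian law $\gamma$. All parameters are then trained together:
$$d\theta=-(\theta+\beta\nabla_\theta U)\,ds+\sqrt2\,dB_s,\qquad dE=-\eta\beta\,\mathrm{grad}_EU\,ds.\tag{1}$$
Here $B$ is Brownian motion, $\beta>0$ is the inverse temperature and $\eta\le 1$ is the relative learning rate. The operator $\mathrm{grad}$ projects a gradient $A$ at a frame $E$ to $A-E\,\mathrm{sym}(E^\top A)$, which preserves orthonormality.

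**Averaged dynamics.** For fixed $E$, the equilibrium law of $\theta$ is $\nu_E\propto e^{-\beta U}\gamma$. Put $G_X=e^{-\beta\ell_{p_X}}$ and $G_Y=e^{-\beta\ell_{p_Y}}$. Under $\gamma$, the rows of $(Z,Z')=(\Gamma E_X,\Gamma E_Y)$ are independent Gaussians with covariance $\left(\begin{smallmatrix}I&C\\C^\top&I\end{smallmatrix}\right)$. The following expectations therefore depend on $E$ only through $C$:
$$\Phi(C)=\mathbb E\,[G_X(Z,\omega)G_Y(Z',\omega)],\qquad F(C)=\mathbb E\,[\nabla G_X(Z,\omega)^\top\nabla G_Y(Z',\omega)].\tag{2}$$
Here $\nabla$ acts on the table.

Gaussian interpolation (Price, 1958) says that differentiating a Gaussian expectation in a cross-covariance entry inserts the corresponding mixed second derivative. So $F$ is the gradient of $\Phi$, and $F$ is Lipschitz on contractions. Also $\Phi$ is bounded away from zero.

The $\nu_E$-mean of $-\beta\,\mathrm{grad}_EU$ is $\mathrm{grad}_E\log\Phi$. In time $t=\eta s$, the averaged dynamics are thus
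$$\Phi\dot E_X=E_YF^\top-E_X\,\mathrm{sym}(CF^\top),\qquad\Phi\dot E_Y=E_XF-E_Y\,\mathrm{sym}(C^\top F).$$
They give a closed equation for the overlap, along which $\Phi$ is nondecreasing:
$$\dot C=\mathcal V(C):=\frac{\mathcal D(C,F(C))}{\Phi(C)},\qquad\mathcal D(C,F):=2F-CF^\top C-\tfrac12(FC^\top C+CC^\top F).\tag{3}$$
Lemma C.1 shows that (1) follows (3) as $\eta\to0$.

### 4.2 Inference

We use SylCipher's rule. The unmasked utterance enters through the speech table, and candidates are scored with the text table:
$$\hat y_i=\arg\max_y h_\omega\big(i,\emptyset,((\Gamma E_X)_{x_l})_{l\le L},(\Gamma E_Y)_y\big).\tag{4}$$
The key can also be read directly from $C$.

## 5 Results

### 5.1 Results: Alignment for every network

Let $F_p$ be the function $F$ in (2) when both distributions equal $p$. Define
$$V_0=\{0\},\qquad V_{k+1}=\operatorname{range}F_p(P_{V_k}).$$
By Lemma A.1 these spaces increase, so they stabilize at a space $V_*$.

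**Theorem 1.** *Take any network, language and $\beta>0$, with matched data. Let $C(t)$ solve (3) from $C(0)=0$. Then $\Pi^\top C(t)$ is symmetric positive semidefinite, and each of its ordered eigenvalues is nondecreasing. Moreover, $C(t)\to\Pi P_{V_*}$ exponentially fast.*

The eigenvalues are the cosines of the principal angles between the modalities. The starting point is the fully separated configuration that capacity constraints are meant to exclude.

### 5.2 Results: Every decipherable language is deciphered

Let $z$ and $u$ be the first two rows of a standard Gaussian table. Call a sequence of networks *expressive* if, for all positive step functions $\varphi_1,\dots,\varphi_L$ with at most $K$ pieces, it has weights whose logits converge in probability to
$$\mathbb 1[i=1,M=\emptyset]\;u_y\prod_{l}\varphi_l(z_{y_l})\tag{5}$$
for every context and candidate.

A universal approximator with a linear read-out and growing clipping radius is expressive. So is a perceptron with two hidden layers, $O(KL)$ sigmoid units and growing clipping radius. Its first layer forms the steps of $\log\varphi_l$ and the gate. Its second layer exponentiates, since $e^b\,\mathrm{sigmoid}(x-b)\to e^x$. Training is not required to find these weights.

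**Theorem 2.** *Fix any language $p$ and an expressive sequence. For every sufficiently late network in the sequence, and every $\beta>0$ outside a locally finite set,*
$$V_1=V_*=\mathcal O.$$
*Hence $C(t)\to\Pi P_{\mathcal O}$. In particular, $C(t)\to\Pi$ if and only if $p$ is decipherable.*

There is no Markov, rank or genericity assumption on $p$. The asymmetry of the language may be invisible in all its unigram and skipgram statistics.

**Corollary 3.** *In Theorem 1, suppose $V_*=\mathbb R^K$, and decode by (4) with $\theta\sim\nu_{E(t)}$. Then*
$$\limsup_{t\to\infty}\ \mathbb E\,\#\{i:\hat y_i\ne y_i\}\le\frac{\mathbb E_{\rm text}\,\ell_p-\ell^*}{\mu_0\ln2}.$$
*Here $\ell^*$ is the Bayes loss of the prediction task, and $\mathbb E_{\rm text}$ refers to the text-only law with density proportional to $e^{-2\beta\ell_p(Z,\omega)}$ relative to the standard Gaussian. As $\beta\to\infty$, the numerator tends to the approximation error $\inf\ell_p-\ell^*$.*

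### 5.3 Results: Noise and domain mismatch

**Theorem 4.** *Suppose $V_*=\mathbb R^K$. For every $\varepsilon>0$ there are $\delta,T>0$, independent of $d$, with the following property. Let $p_X,p_Y$ be within total variation $\delta$ of the matched pair, and let $\|C(0)\|\le\delta$. Then for every $T'\ge T$, the process (1) satisfies*
$$\Pr\Big[\sup_{T\le\eta s\le T'}\|C_s-\Pi\|>\varepsilon\Big]=O(\eta^{1/4}).$$

This covers large independent corpora. It covers clustering errors, deletions and replications that alter a padded sentence with probability at most $\delta$. It also covers independent uniformly random pre-nets when $d$ is large, since then $\mathbb E\|C(0)\|^2=K^2/d$.

The next result allows large mismatch and gives polynomial bounds.

- **Speech domain.** Draw independent uniform permutations $A_2,\dots,A_L$. The first syllable is uniform. Each later syllable equals $A_i(y_{i-1})$ with probability $1/2$ and is otherwise uniform.
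- **Text domain.** Replace $A_i$ by $B_i$, which is $A_i$ followed by an independent permutation $S_i$. This permutation fixes a uniformly random set of $k\le K-1$ syllables and shuffles the rest uniformly. Put $\rho=k/(K-1)$.
- **Training.** Take $n=2$, $d=2K$ and $\beta=1$. Choose $i$ uniformly and mask positions independently with probability $1/2$. For a gain $a\le1$, use the logits
$$\mathbb 1[i\ge2,\ i-1\notin M]\tanh(a\omega_i)\tanh(az_{y_{i-1}})\tanh(au_y).$$
Initialize the pre-nets so that $C(0)$ has independent $N(0,K^{-20})$ entries. This is possible with probability tending to one.

The domains share about a fraction $\rho$ of their collocations. Every positional unigram distribution is uniform.

**Theorem 5.** *For all $\rho_0,\varepsilon\in(0,1)$ there is $c_*$ such that the following holds when $\rho\ge\rho_0$ and $c_*\ln K\le L\le K$. One can choose $1/a$, $1/\eta$, a corpus size $N$ and a time $s$, all at most $K^{c_*}$, so that training (1) on $N$ independent sentences per modality gives*
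$$\arg\max_y|(C_s)_{xy}|=\pi(x)$$
*for all but $\varepsilon K$ units $x$, with probability tending to one as $K\to\infty$.*

### 5.4 Ablation: Free embedding tables

If $\eta=0$ and $C=0$, then (1) is Langevin training of the ordinary architecture with two free tables $Z_X=\Gamma E_X$ and $Z_Y=\Gamma E_Y$.

**Proposition 6.** *With matched data, the time average of $Z_X^\top Z_Y$ converges almost surely to $S=\Pi F_p(0)/\Phi(0)$.*

1. *Under the conditions of Theorem 2, a bijection $\tau$ maximizes $\sum_xS_{x,\tau(x)}$ exactly when each $\tau(x)$ lies in the orbit of $\pi(x)$.*
2. *Let $\bar\ell$ be the mean of $\ell_p$ at Gaussian initialization. If $nK\ge4\beta\bar\ell$, then $\operatorname{tr}(\Pi^\top S)/(nK)\le\sqrt{8\beta\bar\ell/(nK)}$.*

Thus the unmodified architecture already reveals the key of every decipherable language. However, at fixed $\beta$ and bounded $\bar\ell$, its normalized alignment fades with width. This agrees with the reported benefit of limiting capacity. Trained orthonormal pre-nets remove that tradeoff.

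## 6 Conclusion

Sharing a noisily trained network makes the cross-modal gradient positive semidefinite in the true labeling. With orthonormal pre-nets, this positivity carries training from complete separation to all the alignment that the data determine. Neither a matching loss nor an information bottleneck is required.

## Limitations

Our procedure differs from SylCipher's use of Adam: it has weight decay, isotropic noise and slow orthonormal pre-nets. We take speech units as given and do not analyze boundary learning. The constants in Theorems 1, 2 and 4 depend on the language and network, and at low temperature the required $\eta$ may be exponentially small. Polynomial bounds are proved only for the family in Theorem 5. The general problem contains isomorphism of rigid graphs, already at $L=2$. We report no experiments.

## References

- D. Bakry, I. Gentil, M. Ledoux. 2014. *Analysis and Geometry of Markov Diffusion Operators.* Springer.
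- R. Balestriero, Y. LeCun. 2026. Proving and improving the Platonic representation hypothesis with JEPAs. arXiv:2610.39302.
- E. Bonilla, K. Chai, C. Williams. 2008. Multi-task Gaussian process prediction. *NIPS 20.*
- A. Conneau, S. Wu, H. Li, L. Zettlemoyer, V. Stoyanov. 2020. Emerging cross-lingual structure in pretrained language models. *ACL.*
- V. De Bortoli, A. Durmus, M. Pereyra, A. Vidal. 2021. Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. *Statistics and Computing* 31.
- P. Dufter, H. Schütze. 2020. Identifying elements essential for BERT's multilinguality. *EMNLP.*
- J. Fröhlich, R. Israel, E. Lieb, B. Simon. 1978. Phase transitions and reflection positivity I. *Commun. Math. Phys.* 62.
- A. Gaber et al. 2026. Why pretraining fails to share cross-lingual knowledge. arXiv:2609.19291.
- T. Howe, D. Wingate. 2026. Language models struggle with compartmentalization. arXiv:2605.19284.
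- K. K, Z. Wang, S. Mayhew, D. Roth. 2020. Cross-lingual ability of multilingual BERT: an empirical study. *ICLR.*
- R. Khasminskii. 1968. On the principle of averaging the Itô's stochastic differential equations. *Kybernetika* 4.
- M. Lohe. 2009. Non-Abelian Kuramoto models and synchronization. *J. Phys. A* 42.
- L. Lovász. 1967. Operations with structures. *Acta Math. Acad. Sci. Hungar.* 18.
- D. MacKay. 1992. Bayesian interpolation. *Neural Computation* 4.
- Z. Mashiah, N. Ben-Ari, R. Talmon, U. Shaham. 2026. Unimodal augmentation-based SSL objectives induce cross-modal alignment. arXiv:2611.02917.
- M. Nagumo. 1942. Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen. *Proc. Phys.-Math. Soc. Japan* 24.
- J. Ni et al. 2025. Towards unsupervised speech recognition without pronunciation models. arXiv:2406.08380.
- R. Price. 1958. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inf. Theory* 4.
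- A. Saxe, S. Sodhani, S. Lewallen. 2022. The neural race reduction. *ICML.*
- S. Syrota et al. 2026. Identifiable alignment of unpaired representations. arXiv:2611.11460.
- J. Tropp. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- L. Wang, M. Hasegawa-Johnson, C. Yoo. 2023. A theory of unsupervised speech recognition. *ACL.*
- L. Wang, K.-W. Chang, K. Kashino, D. Harwath, M. Hasegawa-Johnson, J. Glass. 2026. Unsupervised speech recognition at the syllable level. arXiv:2608.22907.
- Z. Yang, J. Barkoczi, R. Schlüter, H. Ney. 2026. Sequence-level unsupervised training in speech recognition: a theoretical study. arXiv:2603.02285.
- L. Ziyin, I. Chuang. 2025. Proof of a perfect Platonic representation hypothesis. arXiv:2507.01098.

## A Theoretical guarantee of weight sharing

Training commutes with relabeling the speech units. Throughout the appendices we therefore take $\pi$ to be the identity. With matched data we then have $G_X=G_Y=:G$ and $F=F_p$.

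We need one lemma, whose proof is in Appendix B.

**Lemma A.1.** *Suppose the data are matched.*

1. *If $0\preceq C'\preceq C\preceq I$, then $F(C)$ and $F(C')$ are symmetric and $0\preceq F(C')\preceq F(C)$.*
2. *For a subspace $V$, we have $F(P_V)=\mathbb E[m_V^\top m_V]$, where $m_V=\mathbb E[\nabla G(Z,\omega)\mid ZP_V,\omega]$.*
3. *If $\Sigma$ is the matrix of an element of $\mathrm{Aut}(p)$, then $F(\Sigma C)=\Sigma F(C)$.*

Call a subspace $V$ *closed* if $\operatorname{range}F(P_V)\subseteq V$. By part 1 and induction, the spaces $V_k$ increase, and every closed subspace contains all of them. Hence every closed subspace contains $V_*$. Also $\operatorname{range}F(P_*)=V_*$, where $P_*=P_{V_*}$.

### A.1 Proof of Theorem 1

We show (i) that the flow stays in $\mathcal K=\{C=C^\top:0\preceq C\preceq P_*\}$, and (ii) that it converges to $P_*$.

**(i)** For $C\in\mathcal K$, Lemma A.1 gives $0\preceq F(C)\preceq F(P_*)$. So $F(C)$, and hence $\mathcal V(C)$, is symmetric with range in $V_*$. If $Cv=\lambda v$, then (3) gives
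$$v^\top\mathcal V(C)v=\frac{2(1-\lambda^2)}{\Phi(C)}\,v^\top F(C)v\ \ge0.\tag{6}$$

The tangent cone of $\mathcal K$ at $C$ consists of the symmetric matrices with range in $V_*$ whose quadratic form is nonnegative on $\ker C$ and nonpositive on $\ker(I-C)$. By (6), it contains $\mathcal V(C)$. Nagumo's theorem (1942) states that a closed convex set is invariant under a Lipschitz field lying in its tangent cones. Solutions of (3) among contractions are unique, so $C(t)\in\mathcal K$ for all $t$.

The ordered eigenvalues of $C(t)$ are Lipschitz in $t$. Their right derivatives are eigenvalues of $\dot C$ compressed to an eigenspace of $C$. By (6) these are nonnegative.

**(ii)** Taking traces in (3),
$$\frac d{dt}\operatorname{tr}C=\frac2{\Phi(C)}\operatorname{tr}\big((I-C^2)F(C)\big)\ge0.\tag{7}$$
The trace is bounded. So along some sequence of times tending to infinity, $C(t)$ tends to a point $C_\infty$ where the right side vanishes. Both factors in the trace are positive semidefinite, so
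$$\operatorname{range}F(C_\infty)\subseteq V:=\ker(I-C_\infty).$$
Since $P_V\preceq C_\infty$, Lemma A.1 gives $F(P_V)\preceq F(C_\infty)$. Thus $V$ is closed and contains $V_*$. Together with $C_\infty\preceq P_*$, this forces $C_\infty=P_*$. The trace is monotone, so $\operatorname{tr}(P_*-C(t))\to0$ and $C(t)\to P_*$.

Finally, $F(P_*)$ is positive definite on $V_*$. Hence $F(C(t))/\Phi(C(t))\succeq\kappa P_*$ for some $\kappa>0$ and all large $t$. By (7), $\operatorname{tr}(P_*-C)$ then decays at rate at least $2\kappa$. ∎

### A.2 Proof of Theorem 2

For every symmetry $\Sigma$ we have $\Sigma P_{\mathcal O}=P_{\mathcal O}$, so Lemma A.1 gives $F(P_{\mathcal O})=\Sigma F(P_{\mathcal O})$. Thus $\mathcal O$ is closed and $V_1\subseteq V_*\subseteq\mathcal O$. It remains to prove $\dim V_1\ge\dim\mathcal O$.

Gaussian integration by parts and Lemma A.1 give
$$F(0)=\mathbb E_\omega[m(\omega)^\top m(\omega)],\qquad m(\omega)=\mathbb E_Z[Z\,G(Z,\omega)].\tag{8}$$
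The function $m$ is continuous and $\omega$ has full support. So $V_1$ contains the first row $\mathbb E_Z[z\,G(Z,\omega)]$ for *every* $\omega$. We compute this vector for the logits (5) and then pass to actual networks.

**Step 1: a sum over all maps.** Cut $\mathbb R$ at $1,\dots,K-1$, and label the $K$ intervals by $[K]$ in any order. Let $c_k$ be the mean of a standard Gaussian conditioned on interval $k$. The vector $c$ is nonconstant and has positive sum. Its rearrangements therefore span $\mathbb R^K$.

Let each $\varphi_l$ be constant on the intervals, with value $\varphi_{lk}>0$ on interval $k$. The row $z$ defines a map $g:[K]\to[K]$, where $g(x)$ is the label of the interval containing $z_x$. Each map has a probability $q_g>0$, and all bijections have the same probability. Define $D_g\in\mathbb R^K$ by
$$D_g(y)=\sum_{w\in[K]^L}p(w)\Big(\mathbb 1[w_1=y]-\frac1K\Big)\prod_l\varphi_{l,g(w_l)}.$$

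Fix $b>0$ and multiply the logits (5) by $b/(\beta\mu(1,\emptyset))$. They remain of the form (5). As $\beta\to\infty$, their loss $\ell$ satisfies
$$\beta(\ell-\ln K)\to-b\langle u,D_g\rangle.$$
By Jensen's inequality for the softmax normalizer, the left side is always at least this limit. Dominated convergence, followed by integration over $u$, gives
$$K^\beta\,\mathbb E[z\,e^{-\beta\ell}]\ \longrightarrow\ \sum_gq_g\,e^{b^2\|D_g\|^2/2}\,(c_{g(x)})_{x\in[K]}.\tag{9}$$

**Step 2: isolating the symmetries.** If $g\in\mathrm{Aut}(p)$, then $D_g$ is a rearrangement of $D_{\rm id}$, so their norms agree.

If $g\notin\mathrm{Aut}(p)$, then $\|D_g\|^2-\|D_{\rm id}\|^2$ is a nonzero polynomial in $(\varphi_{lk})$. To see this, evaluate it at $\varphi_{lk}=\mathbb 1[k=w^*_l]$ for a sentence $w^*$. Then $\|D_{\rm id}\|^2=(1-1/K)\,p(w^*)^2$, and there are two cases.

- If $g$ is not onto, choose $w^*$ of positive probability containing a token outside its image. Then $D_g=0$.
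- If $g$ is a bijection, then $\|D_g\|^2=(1-1/K)\,p(g^{-1}w^*)^2$. Choose $w^*$ with $p(g^{-1}w^*)\ne p(w^*)$.

Fix positive values $\varphi_{lk}$ at which none of these finitely many polynomials vanishes. Then $\|D_g\|=\|D_{\rm id}\|$ exactly when $g\in\mathrm{Aut}(p)$.

The functions $b\mapsto e^{\lambda b^2}$ for distinct $\lambda$ are linearly independent. So the span of the limits (9), as $b$ varies, contains
$$\sum_{g\in\mathrm{Aut}(p)}q_g\,(c_{g(x)})_x=q_{\rm id}\,|\mathrm{Aut}(p)|\,P_{\mathcal O}c.$$
Varying the labeling of the intervals, the span of all the limits contains $\mathcal O$.

**Step 3: actual networks.** Choose $\dim\mathcal O$ linearly independent limits (9). At some large $\beta_0$, the corresponding left sides are independent.

By expressiveness and bounded convergence, every sufficiently late network has weights $\omega_1,\dots,\omega_{\dim\mathcal O}$ for which the vectors $\mathbb E[z\,e^{-\beta\ell_p(Z,\omega_j)}]$ are independent at $\beta=\beta_0$. Since $\ell_p$ is bounded, their entries are entire functions of $\beta$. A maximal minor that is nonzero at $\beta_0$ therefore has a locally finite zero set. Outside that set, $\dim V_1\ge\dim\mathcal O$. ∎

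### A.3 Proof of Corollary 3

An error at position $i$ means that the correct syllable has softmax probability at most $1/2$. The number of errors is thus at most the summed cross-entropy of decoder (4), divided by $\ln2$. This cross-entropy is a bounded continuous function of $(\Gamma E_X,\Gamma E_Y,\omega)$.

As $C\to I$, the law of this triple under $\nu_E$ converges weakly to that of $(Z,Z,\omega)$ under the text-only law. In the limit, the decoder's cross-entropy is the text model's reconstruction loss on unmasked sentences.

The excess loss $\ell_p-\ell^*$ is a $\mu$-weighted sum of nonnegative terms, one for each $(i,M)$. The Bayes loss for $(i,\emptyset)$ is zero. So $\mu_0$ times the summed reconstruction loss is at most $\ell_p-\ell^*$, which gives the bound. The last assertion is Laplace's principle for a bounded continuous loss and a prior of full support. ∎

### A.4 Proof of Proposition 6

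The diffusion is ergodic, and its initial law is absolutely continuous with respect to $\nu_E$. So the time average converges to the $\nu_E$-mean. At $C=0$ the tables are independent given $\omega$, and (8) shows that this mean is $F(0)/\Phi(0)$.

For any bijection $\tau$,
$$\operatorname{tr}S-\sum_xS_{x,\tau(x)}=\tfrac12\sum_x(e_x-e_{\tau(x)})^\top S\,(e_x-e_{\tau(x)}).$$
Under Theorem 2, $S\succeq0$ has range $\mathcal O$. A term therefore vanishes exactly when $x$ and $\tau(x)$ share an orbit. This proves part 1.

Since $U\ge0$, Jensen's inequality gives $\mathrm{KL}(\nu_E\|\gamma)\le-\ln\Phi(0)\le2\beta\bar\ell$. For $\lambda^2\le1/2$,
$$\ln\mathbb E_\gamma\, e^{\lambda\operatorname{tr}(Z_X^\top Z_Y)}=-\tfrac{nK}2\ln(1-\lambda^2)\le nK\lambda^2.$$
The variational formula for relative entropy gives $\lambda\operatorname{tr}S\le2\beta\bar\ell+nK\lambda^2$. Taking $\lambda=\sqrt{2\beta\bar\ell/(nK)}$ proves part 2. ∎

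## B Proof of Lemma A.1

For $0\preceq C\preceq I$, realize the pair in (2) as $Z=A+N$ and $Z'=A+N'$. Here $A,N,N'$ are independent Gaussian matrices whose rows have covariances $C$, $I-C$ and $I-C$. Given $(A,\omega)$, the two gradients are independent and identically distributed. Hence
$$F(C)=\mathbb E[m^\top m],\qquad m=\mathbb E[\nabla G(Z,\omega)\mid A,\omega].$$
This proves symmetry and positivity. When $C=P_V$ we have $A=ZP_V$, which proves part 2.

For $0\preceq C'\preceq C$, split $A=A'+A''$ independently, with row covariances $C'$ and $C-C'$. The matrix $m'$ belonging to $C'$ is $\mathbb E[m\mid A',\omega]$. Conditional Jensen gives $\mathbb E\|m'v\|^2\le\mathbb E\|mv\|^2$ for every $v$, which completes part 1.

For a symmetry $\Sigma$ we have $G(Z\Sigma^\top,\omega)=G(Z,\omega)$, so $\nabla G(Z\Sigma^\top,\omega)=\nabla G(Z,\omega)\Sigma^\top$. The pair $(Z\Sigma^\top,Z')$ has cross-covariance $\Sigma C$. Substitution in (2) gives part 3. ∎

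## C Theoretical analysis of stochastic training under noise

The next lemma does not assume matched data. In it, $c\ge1$ denotes varying quantities bounded by fixed polynomials in $\dim\theta$, $\beta$, $e^{\beta\sup U}$ and the bounds on the first three derivatives of the losses.

**Lemma C.1.** *The process (1) satisfies*
$$C_{t/\eta}=C_0+\int_0^t\mathcal V(C_{t'/\eta})\,dt'+R(t),\qquad\mathbb E\sup_{t\le T}\|R(t)\|\le c(1+T)\eta^{1/4}.$$

*Proof.* Write $dC=\eta\,g(\theta,E)\,ds$. The $\nu_E$-mean of $g$ is $\mathcal V(C)$, the field $\mathcal V$ is $c$-Lipschitz, and $\|g\|\le c(1+\|\theta\|)$. Both $g$ and the drift of $\theta$ are Lipschitz in $E$ with constant $c(1+\|\theta\|^2)$.

Since $\nabla_\theta U$ is bounded, $\theta$ stays within $c$ of an Ornstein–Uhlenbeck process. Its moments of each fixed order are therefore at most $c$, uniformly in time. We also use the following consequence of Cauchy–Schwarz and the bound of squared Hellinger distance by relative entropy:
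$$\|\mathbb E_Pf-\mathbb E_Qf\|^2\le2\,(\mathbb E_P\|f\|^2+\mathbb E_Q\|f\|^2)\,\mathrm{KL}(P\|Q).\tag{10}$$

**Frozen pre-nets.** Fix $E$ and a starting point $\theta_0$. Let $\xi\sim\gamma$ be independent. On $[0,1]$, the process $\theta_s-(1-s)e^{-s}(\theta_0-\xi)$ starts at $\xi$ and ends at $\theta_1$. It solves the Ornstein–Uhlenbeck equation with an extra drift of norm at most $c+\|\theta_0-\xi\|$. Girsanov's theorem bounds the relative entropy of $\theta_1$ with respect to $\gamma$ by $c(1+\|\theta_0\|^2)$. The same bound holds with respect to $\nu_E$, since $U$ is bounded.

A bounded perturbation of the Gaussian satisfies a log-Sobolev inequality, here with constant at most $c$. Relative entropy therefore decays as $e^{-s/c}$ (Bakry et al., 2014, Ch. 5). By (10),
$$\|\mathbb E[g(\theta_s,E)\mid\theta_0]-\mathcal V(C)\|\le c(1+\|\theta_0\|^2)e^{-s/c}.$$
Now let $\theta_0$ be random with the moment bounds above. By the Markov property, the average of $g-\mathcal V$ over a period $\tau\ge1$ has second moment at most $c/\tau$.

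**Moving pre-nets.** Divide time into blocks of length $\tau$. Within a block, $E$ moves by at most $c\eta\tau$ in each fixed $L^q$ norm. Compare the true path of $\theta$ with the path obtained by freezing $E$ at the start of the block. By Girsanov's theorem, their relative entropy, jointly with the starting state, is at most $c\eta^2\tau^3$.

By (10) and the Lipschitz bounds, the true block average of $g-\mathcal V$ has expected norm at most $c(\tau^{-1/2}+\eta\tau^{3/2})$. Take $\tau=\eta^{-1/2}$. The complete blocks contribute at most $cT\eta^{1/4}$ to $R$ in expectation. Any incomplete block contributes at most
$$\sqrt{\eta\tau}\,\Big(\eta\int_0^{T/\eta}\|g-\mathcal V\|^2ds\Big)^{1/2},$$
whose expectation is at most $c\sqrt T\,\eta^{1/4}$. ∎

**Proof of Theorem 4.** We first show that, for matched data, $I$ is the unique maximizer of $\Phi$ among contractions. Every contraction is the overlap of two frames, and
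$$\Phi(I)-\Phi(C)=\tfrac12\,\mathbb E_\gamma\big(G(\Gamma E_X,\omega)-G(\Gamma E_Y,\omega)\big)^2.$$
If this vanishes, the two functions agree everywhere by continuity. Differentiating in $\Gamma$ gives
$$\nabla G(\Gamma E_X,\omega)E_X^\top=\nabla G(\Gamma E_Y,\omega)E_Y^\top.$$

Let $V=\ker(E_X-E_Y)$, and condition on $\omega$ and on $\Gamma E_XP_V=\Gamma E_YP_V$. Both gradients have the same conditional mean $m_V$, so $m_V(E_X-E_Y)^\top=0$. The rows of $m_V$ thus lie in $V$, and $V$ is closed by Lemma A.1. Since $V_*=\mathbb R^K$, we get $E_X=E_Y$.

By compactness, there is $\kappa>0$ such that $\Phi(C)\ge\Phi(I)-3\kappa$ implies $\|C-I\|\le\varepsilon/2$. By Theorem 1, choose $T$ so that the matched flow from zero has $\Phi(C(T))\ge\Phi(I)-\kappa/2$.

Let hats denote the perturbed problem. The functions $\Phi$ and $F$ depend continuously on $(p_X,p_Y)$, uniformly in $C$, and do not depend on $d$. For small $\delta$ we therefore have $|\hat\Phi-\Phi|\le\kappa$, and Grönwall's inequality gives $\Phi(\hat C(T))\ge\Phi(I)-\kappa$.

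Since $\hat\Phi$ is nondecreasing along $\hat C$, we have $\Phi(\hat C(t))\ge\Phi(I)-3\kappa$ for all $t\ge T$. Hence $\|\hat C(t)-I\|\le\varepsilon/2$. Lemma C.1, Grönwall's inequality and Markov's inequality transfer this to (1) on $[T,T']$. ∎

## D Theoretical analysis under domain mismatch

We prove Theorem 5. In this appendix, $\langle A,B\rangle=\operatorname{tr}(A^\top B)/K$ and $|A|^2=\langle A,A\rangle$. Put
$$\epsilon=\varepsilon/7,\qquad\zeta=\epsilon\,e^{-4/\epsilon}/50,\qquad Q=I-\mathbf 1\mathbf 1^\top/K.$$
Identify permutations with their matrices, and let $\tilde A_i=QA_i$ and $\tilde B_i=QB_i$. Define the self-adjoint operator
$$\mathcal MC=\frac1{2\rho(L-1)}\sum_{i=2}^L\big(\tilde A_iC\tilde B_i^\top+\tilde A_i^\top C\tilde B_i\big).$$
All the random estimates below hold with probability tending to one.

**Step 1: concentration.** The law of $S_i$ is invariant under conjugation, and $\mathbb E\operatorname{tr}S_i=k+1$. Hence $\mathbb E[\tilde B_i\mid A_i]=\rho\tilde A_i$. By permutation invariance,
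$$\mathbb E[\tilde A_iC\tilde A_i^\top]=\mathbb E[\tilde A_i^\top C\tilde A_i]=\frac{\operatorname{tr}(QC)}{K-1}\,Q.$$
So $\mathbb E\mathcal M$ is the orthogonal projection onto the span of $Q$. It is within $K^{-1/2}$ of the projection onto the span of $I$.

The matrix Hoeffding inequality (Tropp, 2012) applies to $j$ independent centered self-adjoint matrices of size $D$ and norm at most $b$. It bounds the probability that their average has norm at least $x$ by $2De^{-jx^2/(8b^2)}$. Take $D=K^2$, $b=2/\rho$ and $x=\zeta/2$. For $c_*$ large, we obtain
$$|\mathcal MC-\langle I,C\rangle I|\le\zeta|C|\quad\text{for all }C.\tag{11}$$

We next study the flow on contractions
$$\dot C=\mathcal D(C,\mathcal MC).\tag{12}$$
Write $r=|C|$, $m=\langle I,C\rangle$ and $\sigma=|C-mI|$.

**Step 2: leaving the origin.** By (11), $\mathcal M$ has one eigenvalue in $[1-\zeta,1+\zeta]$ and all others in $[-\zeta,\zeta]$. Its top unit eigenvector $e$, with a suitable sign, satisfies $|e-I|\le2\zeta$.

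Initially $r_0\le2K^{-9.5}$. Also $\alpha_0=\langle e,C(0)\rangle$ is $N(0,K^{-21})$, so $|\alpha_0|\ge K^{-11}$. Equation (12) and the decoding rule are unchanged by $C\mapsto-C$, so assume $\alpha_0>0$.

We have $r\dot r=2\langle\mathcal MC,\,C-CC^\top C\rangle\le3r^2$, so $r\le r_0e^{3t}$. Since the operator norm of $C$ is at most $\sqrt K\,r$, we also have $|\dot C-2\mathcal MC|\le3Kr^3$. At $t_1=\ln K$, variation of constants gives
$$|C(t_1)-e^{2t_1\mathcal M}C(0)|\le K^{10}r_0^3\le8K^{-18.5}.$$
The component of $e^{2t_1\mathcal M}C(0)$ along $e$ is at least $K^{-9.1}$, and the remainder has norm at most $2K^{-9.4}$. For large $K$, therefore,
$$K^{-10}\le m(t_1)=o(1),\qquad\sigma(t_1)\le3\zeta\,m(t_1).$$

**Step 3: reaching alignment.** For a contraction $C$ and any matrix $\Delta$,
$$|\mathcal D(C,\Delta)|\le4|\Delta|,\qquad|\mathcal D(C,I)-2(1-m^2)I|\le4\sigma.$$
With (11), these give, almost everywhere while $m>0$,
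$$\dot m\ge2m(1-m^2)-4m\sigma-4\zeta r,\qquad\dot\sigma\le4m\sigma+4\zeta r.$$

Suppose $\sigma\le\epsilon m/8$ and $m\le1-\epsilon$, as holds at $t_1$. Then $r\le2m$, so $\dot m\ge\epsilon m$ and $d\sigma/dm\le(4/\epsilon)(\sigma+2\zeta)$. Integrating,
$$\sigma\le\sigma(t_1)e^{4/\epsilon}+2\zeta(e^{4m/\epsilon}-1)\le5\zeta e^{4/\epsilon}m=\epsilon m/10.$$
So the assumed bound on $\sigma$ cannot fail first. Thus $m$ reaches $1-\epsilon$ by time $T=(1+10/\epsilon)\ln K$.

Since $\langle F,\mathcal D(C,F)\rangle\ge0$ on contractions, $\langle C,\mathcal MC\rangle$ is nondecreasing. By (11) it is within $\zeta$ of $m^2$. So afterwards $m^2\ge(1-\epsilon)^2-2\zeta$, and by continuity $m(T)\ge1-2\epsilon$.

**Step 4: the actual training process.** Expand the logits and the softmax in $a$. For the population speech loss,
$$\nabla_Z\ell=-a^3\nabla_ZH+O(a^5),\qquad H=\frac1{4LK}\sum_i\omega_i\,z^\top\tilde A_iu,\qquad Ke^{-\ell}=1+O(a^3).$$
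The remainders carry factors polynomial in $K$, $\|Z\|$ and $\|\omega\|$. The text loss has the same expansion with $\tilde B_i$. By Chebyshev's inequality, all empirical bigram frequencies are within $K^{O(1)}N^{-1/2}$ of their means.

Substitute these expansions in (2), using $\mathbb E[zz'^\top]=\mathbb E[uu'^\top]=C$. Uniformly over contractions,
$$\frac{F(C)}{\Phi(C)}=\kappa\Big(\mathcal MC+O\big(K^{O(1)}(a^2+N^{-1/2})\big)\Big),\qquad\kappa=\frac{2\rho(L-1)a^6}{(4LK)^2}.$$

The operator $\mathcal M$ has norm at most $1/\rho$ for both the Frobenius and the operator norm on matrices. So the field in (12) is $8/\rho$-Lipschitz on contractions. Run (1) until $s=T/(\kappa\eta)$. By Lemma C.1 and Grönwall's inequality, the expected distance from $C_s$ to the solution of (12) at time $T$ is at most
$$e^{8T/\rho}\,K^{O(1)}\Big(T(a^2+N^{-1/2})+(1+T/\kappa)\,\eta^{1/4}\Big).$$
The factor $e^{8T/\rho}$ is bounded by a power of $K$ depending only on $\rho_0$ and $\varepsilon$. Choose $1/a$ and $N$, and then $1/\eta$, as sufficiently large powers of $K$. The distance tends to zero, and $s$ is polynomial in $K$.

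Up to the global sign, we now have $\operatorname{tr}(C_s)/K\ge1-2\epsilon-o(1)$. All diagonal entries are at most one. So the fraction that are at most $0.71$ is bounded by $(2\epsilon+o(1))/0.29\le\varepsilon$. Each row has Euclidean norm at most one, so a diagonal entry above $0.71$ is the unique largest entry of its row in absolute value. ∎
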